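# Sharp Iteration Complexity of the $\ell_0$ Relaxed Variable Splitting Method with Small Coupling on No-Overlap ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed variable splitting method (RVSM) of Dinh and Xin sparsifies a network by alternating thresholding and gradient steps. For a no-overlap ReLU network with Gaussian input, their analysis gives an $\epsilon$-stationary point of the population Lagrangian in $O(1/\epsilon^2)$ iterations. We show that this rate cannot be improved under the $\ell_0$ penalty. Consider $k\ge2$ patches, step size $\eta\le1/4$, coupling $\beta\le 1/(4k)$, a unit ground truth, and unit initial weights satisfying their angle condition. For large dimension $d$ and small $\epsilon$, the worst-case number of iterations in dimension at most $d$ is
$$\Theta\Big(\frac d\eta\,\log\Big(1+\frac1{d\epsilon^2}\Big)\Big),$$
with constants depending on $k$ and $\beta$. The lower bound comes from a ground truth whose pruned weights return one at a time. When $k\beta$ is below a small absolute constant, the bound $\Omega(1/\epsilon^2)$ also holds in high dimension, with high probability, from uniformly random initialization. The worst-case lower bound extends to the transformed-$\ell_1$ penalty if its shape parameter is small enough for the instance.

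**Keywords:** sparsification, iteration complexity, lower bounds, non-convex optimization

## 1 Introduction

Sparsity penalties allow a neural network to be pruned while it is being trained. The $\ell_0$ penalty has no useful gradient, so it is often placed on a second copy of the weights, tied to the first by a quadratic term. This is the idea of the RVSM (Dinh & Xin, 2018 [5]). Of the three penalties tested in [5], $\ell_0$ produced the sparsest networks.

The theory in [5] concerns the no-overlap network with Gaussian input (Brutzkus & Globerson, 2017 [1]). It gives an $O(1/\epsilon^2)$ iteration bound, stated for $\ell_1$ and noted to extend to $\ell_0$ and transformed-$\ell_1$. One might expect this bound to be far from the truth. It uses little beyond descent of the Lagrangian, while the loss depends on only two scalars and is strongly convex near the ground truth. Without a penalty, gradient descent needs $O(\log(1/\epsilon))$ iterations in any dimension (see Lemma 2).

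Our contribution: For step size at most $1/4$ and coupling at most $1/(4k)$, we prove that the $O(1/\epsilon^2)$ bound is attained by the $\ell_0$ RVSM on this network, within the parameter range of [5]. For unit initial weights under the angle condition of [5], we determine the joint dependence on dimension, accuracy and step size, once the dimension is large and $\epsilon$ is small. For sufficiently small coupling, we show that random initialization does not remove the lower bound. These results concern the RVSM, not arbitrary algorithms.

Section 2 reviews earlier work and Section 3 fixes notation. The results are stated in Section 4 and proved in Section 5.

## 2 Related Work

Brutzkus & Globerson (2017) proved polynomial-time convergence of gradient descent on the no-overlap network [1], using the kernel formula of Cho & Saul [4]. The RVSM was introduced in [5] and developed in [6, 13]. It is related to the penalty decomposition method of Lu & Zhang [10]. Zheng & Aravkin (2018) proved an $O(1/\epsilon^2)$ bound for a similar relaxation [14]. We know of no earlier iteration lower bound for the RVSM.

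Cartis et al. (2010) showed that the exponent 2 is sharp for steepest descent on smooth non-convex functions [3]. Carmon et al. (2020) proved an $\Omega(1/\epsilon^2)$ oracle lower bound using chain-like functions, in the style of Nesterov, on which one coordinate is discovered at a time [2]. Du et al. (2017) built a chain of saddle points that delays randomly initialized gradient descent [7]. These works design the objective function. Our example also releases one coordinate at a time, but the network, the input distribution and the penalty are prescribed, and the chain must come from the ground truth. For teacher-student models, Xu & Du (2023) proved a sublinear rate caused by over-parameterization [12], which is absent here. Our mechanism resembles the cascades in the threshold model of Granovetter [8] and in the hysteresis model of Sethna et al. [11].

Our upper bound follows a scheme of Lu (2012), who analyzed iterative hard thresholding by counting support changes and using linear convergence between them [9]. His bound involves a non-degeneracy margin, which we avoid by a convexity argument.

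## 3 Preliminaries

### 3.1 The One-layer Non-overlap Network

The network with filter $w\in\mathbb R^d$ outputs $\frac1k\sum_{i=1}^k\max(w\cdot x_i,0)$, where the patches $x_i$ are independent standard Gaussian vectors. The loss $f(w)$ is the mean squared difference from the output of a ground truth $w^*$, with $\|w^*\|=1$. Write $r=\|w\|$ and $\hat w=w/r$, and let $\theta$ be the angle between $w$ and $w^*$. Put
$$\kappa=\frac{k-1}\pi,\quad B=1-\frac\theta\pi,\quad \psi=B\cos\theta+\frac{\sin\theta}\pi,\quad \alpha=1+\kappa-\frac{\kappa+\pi^{-1}\sin\theta}{r}.$$
The formulas of [1] (equations (5) and (13) of [5]) read
$$kf(w)=\tfrac12(1+\kappa)(r-1)^2+r(1-\psi),\qquad k\nabla f(w)=\alpha w-Bw^*. \tag{1}$$
We have $\max(0,\cos\theta)\le\psi\le1$ and $\psi'=-B\sin\theta$. In particular $1-\psi\le\sin^2\theta$ for $\theta\le\pi/2$. Differentiating (1) shows that $f$ is $C^2$ away from $0$, and that the eigenvalues of $k\nabla^2f$ belong to
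$$\Big\{1+\kappa,\ \ \alpha,\ \ \alpha-\frac{\sin\theta}{\pi r}\Big\}. \tag{2}$$

### 3.2 The Relaxed Variable Splitting Method

Let $\mathcal L_\beta(w,u)=f(w)+\lambda\|u\|_0+\frac\beta2\|w-u\|^2$. The RVSM is
$$u^t\in\arg\min_u\mathcal L_\beta(w^t,u),\qquad w^{t+1}=w^t-\eta\nabla_w\mathcal L_\beta(w^t,u^t).$$
This is the order of updates used in the proofs of [5]. (The pseudocode there delays $u$ by one step; we do not treat that variant.) The vector $u^t$ is the hard thresholding of $w^t$ at level $\tau=\sqrt{2\lambda/\beta}$. All our results hold however ties are broken. Define
$$T_\epsilon=\min\{t:\|\nabla_w\mathcal L_\beta(w^t,u^t)\|\le\epsilon\}.$$
Throughout the paper we assume
$$k\ge2,\qquad 0<\eta\le\tfrac14,\qquad 0<\gamma:=k\beta\le\tfrac14. \tag{3}$$
The angle condition of [5], which we use with $\delta\in(0,\pi/2]$, is
$$\theta(w^0,w^*)\le\pi-\delta,\qquad \beta\le\frac{\delta\sin\delta}{k\pi}. \tag{4}$$
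It implies $\gamma\le1/4$ whenever $\delta\le0.9$. The other hypotheses of [5] are a small step size and $\lambda/\beta<1/\sqrt d$.

Put $h=\eta/k$. By (3), $h\le1/8$, $h(1+\kappa+\gamma)\le\eta$ and $\kappa-\gamma>1/15$. The *pruned set* is $P^t=\{i:u^t_i=0\}$, and $w_P$ denotes $w$ with the entries outside $P$ set to zero. Let $F^t=k\mathcal L_\beta(w^t,u^t)$. One step is
$$w^+=w-hG,\qquad G=k\nabla_w\mathcal L_\beta=\alpha w-Bw^*+\gamma w_P. \tag{5}$$
We will also use (5) with prescribed sets $P$. The radial component $\ell=\langle w^+,\hat w\rangle$ satisfies
$$\ell=r-h\big[(1+\kappa)(r-1)+1-\psi+\gamma\|w_P\|^2/r\big]. \tag{6}$$

### 3.3 Coordinates Adapted to a Pruned Set

Fix $P$ with $0<q:=\|w^*_P\|^2<1$, and put $\mu=\sqrt{q/(1-q)}$. For $w$ with $p:=\langle w,w^*\rangle>0$, let
$$W=w/p,\qquad \zeta=\langle W,w_P^*\rangle/q.$$
Let $R$ be the component of $W$ orthogonal to $w^*_P$ and $w^*_{P^c}$. The vector $v=\frac q{1-q}w^*_{P^c}-w^*_P$ has norm $\mu$ and is orthogonal to $w^*$, and
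$$W=w^*+(1-\zeta)v+R,\qquad \tan^2\theta=\mu^2(1-\zeta)^2+\|R\|^2. \tag{7}$$
Put $\sigma=\tan\theta-\mu(1-\zeta)$. If $\zeta<1$, then $0\le\sigma\le\|R\|$.

The number $\zeta$ is the average of the ratios $W_i/w^*_i$ over $i\in P$ with $w_i^*\neq0$, taken with weights $(w_i^*)^2/q$. Let $D$ be the largest difference between two of these ratios.

With $b=B/p$ and $h'=hp/p^+$, step (5) gives $p^+/p=1-h\alpha+hb-h\gamma q\zeta$ and
$$W^+=W+h'\big[bw^*-\gamma W_P-(b-\gamma q\zeta)W\big]. \tag{8}$$
Consequently,
$$\zeta^+=\zeta+h'\Gamma,\qquad R^+=R-h'\big[(b-\gamma q\zeta)R+\gamma R_P\big], \tag{9}$$
where $\Gamma=b(1-\zeta)-\gamma\zeta(1-q\zeta)$. Since $p=r\cos\theta$, we may regard $\Gamma$ as a function of $(\zeta,\sigma,r,\mu)$.

## 4 Main Results

**Theorem 1 (Lower bound).** Assume (3). There are $c>0$ and $d_0$, depending only on $\gamma$, with the following property. For every $d\ge d_0$ and $M\ge1$, there exist $\lambda$ with $0<\lambda/\beta<1/d$ and unit vectors $w^*,w^0\in\mathbb R^d$ with $\theta(w^0,w^*)<\pi/4$, all independent of $\eta$, such that for every $t\le c\,(k/\eta)\,d\log(5M)$:

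(i) $\|\nabla_w\mathcal L_\beta(w^t,u^t)\|\ge c/(kM^4\sqrt d)$;

(ii) $\mathcal L_\beta(w^t,u^t)-\lim_{s\to\infty}\mathcal L_\beta(w^s,u^s)\ge c/k$.

Taking $M=1$ gives the $\Omega(1/\epsilon^2)$ bound. Letting $M\to\infty$ in (ii) shows that, even in a fixed dimension $d\ge d_0$, the Lagrangian has no convergence rate that is uniform over ground truths.

**Theorem 2 (Upper bound).** Assume (3) and $\|w^0\|=1$. For all $d$, all $\lambda>0$ and all unit $w^*$, we have $T_\epsilon\le 9/(4k\eta\epsilon^2)$. If (4) also holds and $\epsilon\le1/2$, then
$$T_\epsilon\le C\,\frac d\eta\log\Big(1+\frac1{d\epsilon^2}\Big),$$
where $C$ depends only on $k$ and $\beta$.

The first bound is the descent estimate of [5] with an explicit constant.

**Theorem 3 (Random initialization).** There is an absolute constant $\gamma_0>0$ such that the following holds. Fix $k,\eta,\beta$ satisfying (3) and $k\beta\le\gamma_0$. There is $c=c(k,\eta,\beta)>0$ such that, for all small $\epsilon$, one can choose $d=O(\epsilon^{-3})$, $\lambda$ with $0<\lambda/\beta<1/\sqrt d$, and a unit $w^*\in\mathbb R^d$ for which
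$$\Pr\big(T_\epsilon\ge c/\epsilon^2\big)\ge1-e^{-c/\sqrt\epsilon}$$
when $w^0$ is uniform on the unit sphere.

The value of $\gamma_0$ given by our proof is very small.

The idea of the construction is as follows. While the pruned set is fixed, each pruned weight relaxes towards $X(\mu)w_i^*$, where
$$X(\mu)=\frac1{1+\gamma}-\frac{\gamma^2}{\pi(1+\gamma)^3}\,\mu+O(\mu^2).$$
The linear term comes from the factor $1-\theta/\pi$ in the ReLU gradient. When one weight crosses the threshold, $\mu$ decreases, and the targets of all the other pruned weights rise. We space the entries of $w^*$ so that this lifts exactly one more weight over the threshold. An invariant cone of deviations from equilibrium keeps the later weights from crossing early. There are $\Theta(d)$ crossings, and each leaves a gradient of order $1/\sqrt d$.

**Corollary 1 (Sharp complexity).** Assume (3), and fix $\delta\in(0,\pi/2]$ with $\beta\le\delta\sin\delta/(k\pi)$. Let $T^*(d,\epsilon)$ be the supremum of $T_\epsilon$ over dimensions $d'\le d$, penalties $0<\lambda/\beta<1/\sqrt{d'}$, and unit vectors $w^*,w^0$ satisfying (4). There is $\epsilon_0=\epsilon_0(\gamma)>0$ such that for $d\ge d_0$ and $k\epsilon\le\epsilon_0$,
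$$T^*(d,\epsilon)=\Theta\Big(\frac d\eta\log\Big(1+\frac1{d\epsilon^2}\Big)\Big),\qquad \sup_dT^*(d,\epsilon)=\Theta\Big(\frac1{k\eta\epsilon^2}\Big).$$
The constants depend only on $k,\beta$ in the first estimate, and only on $\gamma$ in the second.

**Corollary 2 (Transformed-$\ell_1$).** Fix $\eta$ and an instance from Theorem 1. Replace $\|u\|_0$ by $\sum_i\frac{(a+1)|u_i|}{a+|u_i|}$. For all sufficiently small $a>0$, depending on $\eta$ and the instance, Theorem 1(i) holds on the same range of $t$ with its right side halved.

## 5 Proof of Main Results

We first state the lemmas. The first two describe the global behavior of the iteration.

**Lemma 1 (Annulus and descent).** Let $1/5\le\|w^0\|\le1$.

(a) For arbitrary sets $P^t$, iteration (5) satisfies $1/5\le\ell^t\le r^{t+1}\le1$. In particular $\alpha\le1$ at every iterate.

(b) For the RVSM, $F^{t+1}\le F^t-\frac h2\|G^t\|^2$ and
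$$\|G^{t+1}\|\ge(1-2\eta)\max\big\{\|G^t\|,\ \gamma\tau\,\mathbf 1[P^{t+1}\ne P^t]\big\}.$$

**Lemma 2 (Contraction between support changes).** Assume (4) and $\|w^0\|=1$. There is $t'=O(1/(\gamma h))$ such that, for arbitrary sets $P^t$ and all $t\ge t'$, we have $\theta^t\le0.4$. Moreover, $\|G^{t+1}\|\le e^{-h/3}\|G^t\|$ if $t\ge t'$ and $P^{t+1}=P^t$.

Taking all $P^t$ empty gives the linear rate without penalty mentioned in the introduction.

In Lemmas 3–5, the constants $c,C$ and those in $O(\cdot)$ depend only on $\gamma$. Put
$$\zeta_0=\frac1{1+\gamma},\qquad c_1=\frac{1-\zeta_0}\pi,\qquad c_2=\frac{c_1(1-\zeta_0)}{1+\gamma}.$$

**Lemma 3 (Equilibrium).** For small $\mu$, step (5) has a fixed point with $R=0$ and coordinates $\zeta_\mu,r_\mu,\theta_\mu$. These are smooth in $\mu$, independent of $h$, and equal to $\zeta_0,1,0$ at $\mu=0$. With $X(\mu)=\zeta_\mu r_\mu\cos\theta_\mu$,
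$$\frac{d\zeta_\mu}{d\mu}=-c_2+O(\mu),\qquad \frac{dr_\mu}{d\mu}=O(\mu),\qquad X'(\mu)=-c_2+O(\mu).$$

Let $\omega>0$ be sufficiently small in terms of $\gamma$. Write $\xi=\zeta_\mu-\zeta$ and $\rho=r-r_\mu$. For $\mu\le\omega^2$, let $\mathcal C(P)$ be the set of $w$ with $p>0$ and
$$\xi>0,\qquad \xi+\sigma\le\omega^2,\qquad \sigma\le2\xi/c_1,\qquad |\rho|\le\omega\xi. \tag{10}$$

**Lemma 4 (Fixed pruned set).** If $w\in\mathcal C(P)$, then step (5) gives $w^+\in\mathcal C(P)$, and:

(a) $\xi^+\ge e^{-2h}\xi$, $\ \xi^++\sigma^+\le e^{-h/2}(\xi+\sigma)$, and $\|R^+\|\ge e^{-2h}\|R\|$;

(b) $D\xi^{-9/10}$ does not increase, nor does $|W_i|$ for $i\in P$ with $w_i^*=0$;

(c) $p\zeta=X(\mu)-(1+O(\omega))\xi$;

(d) $\|G\|\ge c(\|R\|+\mu\xi)$.

**Lemma 5 (Release of one weight).** Let $P'=P\setminus\{j\}$, and use primes for quantities relative to $P'$. Suppose that $m/2\le\mu'<\mu\le m\le\omega^2$, that $w\in\mathcal C(P)$, and that $D\le\omega m$. With $\Delta=\mu-\mu'$,
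$$\xi'\ge\xi+\tfrac12c_2\Delta,\qquad \xi'+\sigma'\le C(\xi+\Delta),\qquad \|R'\|^2\ge cm\Delta.$$
If also $\xi'+\sigma'\le\omega^2$, then $w\in\mathcal C(P')$.

**The ground truth.** Fix $m\in(0,\omega^2]$ and $M\ge1$. Let $\tau$ be sufficiently small in terms of $\gamma$ and $m$, and let $d\ge5m^2/\tau^2$. Index the coordinates by $0,\dots,d-1$. Define
$$N=\Big\lfloor\frac{m^2}{8\tau^2}\Big\rfloor,\qquad \nu=\frac{\tau^2}M,\qquad \nu_j=\begin{cases}20^{-j}\tau&\text{if }20^{-j}\tau>\tau^2,\\ \nu&\text{otherwise.}\end{cases}$$
The margins $\nu_j$ are nonincreasing, and
$$\nu\le\nu_{j+1}\le\max(\nu_j/20,\tau^2),\qquad \nu_j+\tau^2\le21M\nu_{j+1}. \tag{11}$$
Put $q_0=m^2/(1+m^2)$ and $w_0^*=\sqrt{1-q_0}$. With $\mu_j=\sqrt{q_j/(1-q_j)}$, set
$$w_j^*=\frac\tau{X(\mu_{j-1})-\nu_j},\qquad q_j=q_{j-1}-(w_j^*)^2\qquad(1\le j\le N). \tag{12}$$
By induction, $w_j^*=(1+\gamma+O(\omega^2))\tau\in[\tau,1.3\tau]$ and $q_j\ge m^2/2$. Hence $m/2\le\mu_j\le m$.

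Let the next $\lceil4m^2/\tau^2\rceil$ entries be equal and positive, with squares summing to $q_N$. These *filler* entries lie in $[\tau/4,\tau/2]$. Set all remaining entries to zero. Then $\|w^*\|=1$, and the set $P_j=\{j+1,\dots,d-1\}$ has parameter $\mu_j$.

**Lemma 6 (Cascade).** For this $w^*$, suppose that $w^0\in\mathcal C(P_0)$ and
$$\|w^0\|\le1,\qquad \xi^0\ge\tau,\qquad D^0\le\tfrac12\omega m\,\xi^0\nu^{1/10},\qquad |W_i^0|\le\tau/2\ \text{ if } w_i^*=0. \tag{13}$$
Then there are times $0=t_0<t_1<\dots<t_N$ such that the RVSM has $P^t=P_j$ for $t_j\le t<t_{j+1}$. With $c=c(\gamma,m)>0$:

(a) $\|G^t\|\ge c\tau M^{-4}$ for all $t<t_N$;

(b) $t_{j+1}-t_j\ge\log(5M)/(2h)$ and $F^{t_j}-F^{t_{j+1}}\ge c\tau^2$ for $N/4\le j<N$.

The last lemma describes the start of a randomly initialized run in the limit $m,\tau\to0$.

**Lemma 7 (No overshoot).** Starting from $(y,n,x)=(0,1,0)$, iterate
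$$y^+=(1-h\alpha)y+hB,\quad n^+=(1-h\alpha-h\gamma)n,\quad x^+=(1-h\alpha-h\gamma)x+hB, \tag{14}$$
where $\alpha,B$ are evaluated at $r=\sqrt{y^2+n^2}$ and $\cos\theta=y/r$. There is an absolute constant $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, then:

(a) $\theta^t$ strictly decreases, $y^t>0$ for $t\ge1$, and $0\le x^t<\zeta_0$ for all $t$;

(b) at some time $t_*\ge1$, the numbers $\xi=\zeta_0-x/y$, $\sigma=n/y$ and $\rho=r-1$ satisfy (10) strictly.

### 5.1 Proof of Lemma 1

Write
$$w^+=\big[(1-h-h\kappa)w-h\gamma w_P\big]+h\big[(\kappa+\pi^{-1}\sin\theta)\hat w+Bw^*\big].$$
The first bracket has norm at most $(1-h-h\kappa)r$. The second has norm at most $1+\kappa$, since $\sin\theta\le\theta$. Thus $r\le1$ is preserved. By (6), $\ell\ge(1-h(1+\kappa+\gamma))r+h\kappa$. As $\kappa/(1+\kappa+\gamma)>1/5$, this proves (a).

The segment from $w^t$ to $w^{t+1}$ therefore lies in the same annulus. On it $k\nabla^2f\preceq(1+\kappa)I$ by (2). Since $h(1+\kappa+\gamma)\le1$, the gradient step lowers $k\mathcal L_\beta$ by at least $\frac h2\|G^t\|^2$. Minimizing in $u$ cannot raise it.

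Let $H$ be the average of $k\nabla^2f+\gamma I$ over the segment. Its eigenvalues lie in $[1-4\kappa-10/\pi,\,1+\kappa+\gamma]$, so $\|H\|\le2k$. We have
$$G^{t+1}=V-hHG^t,\qquad V=G^t-\gamma(u^{t+1}-u^t).$$
Thresholding is monotone and $w^{t+1}-w^t=-hG^t$. Hence $|V_i|=|G_i^t|+\gamma|u_i^{t+1}-u_i^t|$ for every $i$. If the pruned set changes, one of these differences is at least $\tau$. Finally, $\|hHG^t\|\le2\eta\|V\|$, which proves (b). ∎

This calculation also gives $k\nabla_w\mathcal L_\beta(w^{t+1},u^t)=(I-hH)G^t$. Measuring stationarity before the update of $u$, as in [5], therefore changes the residual by at most a factor of 2.

### 5.2 Proof of Lemma 2

Let $e\perp\hat w$ be the unit tangent pointing towards $w^*$. Then
$$w^+=\ell\hat w+hB\sin\theta\,e-h\gamma z,$$
where $z$, the component of $w_P$ orthogonal to $w$, has norm $\|w_P\|\|w_{P^c}\|/r\le1/2$.

Put $s=hB\sin\theta/\ell$. Since $h/\ell\le5/8$ and $B\theta\le\pi/4$, we have $s\le\min(\theta,1/2)$. The second term thus reduces the angle by $\arctan s\ge0.9s$. The third changes it by at most $h\gamma/(2\ell)$, because radial projection from the plane $\ell\hat w+\hat w^\perp$ to the unit sphere is $1/\ell$-Lipschitz. Hence
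$$\theta^+\le\theta-\frac h\ell\Big(0.9B\sin\theta-\frac\gamma2\Big).$$
The function $B\sin\theta$ is log-concave, and is at least $\gamma$ at both $0.3$ and $\pi-\delta$. On $[0.3,\pi-\delta]$ the angle therefore drops by at least $0.4h\gamma$ per step. Below $0.3$ it rises by less than $0.1$. After $O(1/(\gamma h))$ steps it stays at most $0.4$.

From then on, (6) gives
$$1-r^+\le1-\ell\le(1-h-h\kappa)(1-r)+0.33h.$$
After $O(1/h)$ further steps, every segment between consecutive iterates satisfies $(1+\kappa)(1-r)\le0.35$ and $\theta\le0.4$. There the smallest number in (2) is
$$\frac{1-(1+\kappa)(1-r)-2\pi^{-1}\sin\theta}{r}>\frac13.$$
If $P^{t+1}=P^t$, then $G^{t+1}=(I-hH')G^t$ with $H'$ symmetric and $\frac13I\preceq H'\preceq(1+\kappa+\gamma)I$. The contraction follows. ∎

### 5.3 Proof of Lemma 3

With $R=0$, equations (6) and (9) show that a fixed point is given by
$$\Gamma(\zeta,0,r,\mu)=0,\qquad r-1+\frac{1-\psi+\gamma rq\zeta^2\cos^2\theta}{1+\kappa}=0,$$
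where $\tan\theta=\mu(1-\zeta)$ and $q=\mu^2/(1+\mu^2)$. Both equations extend analytically across $\mu=0$, where $(\zeta,r)=(\zeta_0,1)$ solves them. The numerator in the second is $\mu^2$ times an analytic function. Since $b=(1-\theta/\pi)/(r\cos\theta)$, at this point
$$\partial_\zeta\Gamma=-(1+\gamma),\qquad \partial_\sigma\Gamma=-c_1,\qquad \partial_\mu\Gamma=-c_1(1-\zeta_0). \tag{15}$$
The Jacobian in $(\zeta,r)$ is triangular, with diagonal entries $-(1+\gamma)$ and $1$. The implicit function theorem applies uniformly over the compact range $(1+\kappa)^{-1}\in[0,1]$ and gives the stated derivatives. ∎

### 5.4 Proof of Lemma 4

On $\mathcal C(P)$, the quantities $\theta$, $r-1$, $p-1$, $b-1$ and $\zeta-\zeta_0$ are $O(\omega^2)$. As $h\kappa\le1$, we have $h\alpha=h+O(\omega^2)$. Thus $p^+/p=1+O(\omega^2)$ and $h'=h(1+O(\omega^2))$.

Expanding $\Gamma$ about the equilibrium, with (10) and (15), gives
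$$\Gamma=(1+\gamma)\xi-c_1\sigma+O(\omega\xi). \tag{16}$$
We claim that
$$\begin{aligned}\xi^+&=(1-h-h\gamma)\xi+hc_1\sigma+O(h\omega\xi),\\ \sigma^+&\le(1-h)\sigma+O(h\omega\xi),\\ \rho^+&=(1-h-h\kappa)\rho+O(h\omega^2\xi).\end{aligned} \tag{17}$$

The first line follows from (9) and (16).

For the second, (9) gives
$$e^{-2h}\|R\|\le\|R^+\|\le(1-h+O(h\omega^2))\|R\|.$$
Now $\sigma=S(\mu(1-\zeta),\|R\|)$, where $S(a,s)=\sqrt{a^2+s^2}-a$. For $a,s\ge0$, this function is convex and increasing in $s$, vanishes at $s=0$, and is 1-Lipschitz in $a$. Shrinking $s$ by a factor therefore shrinks $S$ by at least that factor. The first argument changes by $O(h\mu\xi)$, so the second line follows.

For the third, note that $\theta-\theta_\mu=O(\xi)$ and
$$\|R\|^2=\sigma\big(\tan\theta+\mu(1-\zeta)\big)=O(\omega^2\xi).$$
Also $\psi'=O(\omega^2)$ and $\|w_P\|^2/r=r\cos^2\theta\,(q\zeta^2+\|R_P\|^2)$. Subtracting the equilibrium equation from (6) gives
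$$\ell-r_\mu=(1-h-h\kappa)\rho+O(h\omega^2\xi).$$
The component of $w^+$ orthogonal to $w$ has norm at most $p^+\|W^+-W\|$. By (7) and (9),
$$\|W^+-W\|^2=\mu^2(h'\Gamma)^2+\|R^+-R\|^2=O(h^2\omega^2\xi). \tag{18}$$
Hence $r^+-\ell=O(h^2\omega^2\xi)$, which completes the proof of (17).

For small $\omega$, (10) and (17) give $\xi^+\ge(1-h(1+\gamma+C\omega))\xi$, and
$$\begin{aligned}\xi^++\sigma^+&\le(1-h/2)(\xi+\sigma),\\ 2\xi^+/c_1-\sigma^+&\ge h\xi\,\big(2(2-\gamma)/c_1-C\omega\big)>0,\\ \omega\xi^+-|\rho^+|&\ge h\omega\xi\,(\kappa-\gamma-C\omega)>0.\end{aligned}$$
This proves invariance and (a).

By (8), both $D$ and the entries $W_i$ in (b) are multiplied by $1-h(1+\gamma+O(\omega^2))$. Since $(1-s)^{9/10}\ge1-11s/12$ for $0\le s\le1/6$, comparison with the lower bound on $\xi^+$ proves (b).

Part (c) follows from $p-r_\mu\cos\theta_\mu=O(\omega\xi)$.

For (d), the map $w\mapsto W$ gives $\|W^+-W\|\le3h\|G\|$, while $\|R^+-R\|\ge h\|R\|/2$ by (9). The equality in (18) then yields $\|G\|\ge c(\|R\|+\mu|\Gamma|)$. Finally, $\xi\le|\Gamma|+\sigma\le|\Gamma|+\|R\|$ by (16). ∎

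### 5.5 Proof of Lemma 5

Since $dq/d\mu=2\mu/(1+\mu^2)^2$,
$$m\Delta/2\le(w_j^*)^2=q-q'\le2m\Delta. \tag{19}$$
Removing one term from the weighted average $\zeta$ gives $|\zeta'-\zeta|\le D(w_j^*)^2/q'=O(\omega\Delta)$. The values of $r$ and $\theta$ do not depend on $P$. By Lemma 3,
$$\xi'=\xi+(c_2+O(\omega))\Delta,\quad \sigma'=\sigma+(1-\zeta_0+O(\omega))\Delta,\quad \rho'=\rho+O(\omega^2\Delta).$$
Since $1-\zeta_0=(1+\gamma)c_2/c_1<2c_2/c_1$, the increments satisfy the three homogeneous inequalities of (10). So does $(\xi',\sigma',\rho')$. Lastly, (7) gives $\|R'\|^2\ge2\mu'(1-\zeta')\sigma'\ge cm\Delta$. ∎

### 5.6 Proof of Lemma 6

By (19), $\Delta_j=\mu_{j-1}-\mu_j$ lies in $[\tau^2/(2m),4\tau^2/m]$. Since $m\le\omega^2$ and $\omega$ is small,
$$X(\mu_j)-X(\mu_{j-1})\ge\tfrac12c_2\Delta_j\ge10\tau^2. \tag{20}$$
Below, $c$ and $C$ may also depend on $m$, but the constants in $O(\omega)$ do not.

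For $j<N$, call an iterate *of type $j$* if, relative to $P_j$:

- $w\in\mathcal C(P_j)$ and $\xi\ge\nu_{j+1}/4$;
- $D\xi^{-9/10}\le D^0(\xi^0)^{-9/10}$;
- $|W_i|\le\tau/2$ whenever $w_i^*=0$;
- coordinates $1,\dots,j$ are not pruned.

The initial point is of type $0$.

*The pruned set at an iterate of type $j$.* From $\xi\ge\nu/4$ and (13), we get $D\le\omega m\xi$. Coordinate $0$ is close to $1$ and is not pruned. Every $i\in P_j$ with $w_i^*>0$ has $w_i/w_i^*=\zeta_0+O(\omega^2)\in(0,1)$. So the fillers are pruned. The coordinates with $w_i^*=0$ are pruned as well, since $p\le1$.

For $j<i\le N$, Lemma 4(c) and (12) give
$$\frac{w_i-\tau}{w_i^*}=X(\mu_j)-X(\mu_{i-1})+\nu_i-(1+O(\omega))\xi.$$
For $i\ge j+2$, by (11) and (20), this is at most
$$-10\tau^2+\max(\nu_{j+1}/20,\tau^2)-\nu_{j+1}/5<0.$$
For $i=j+1$, it is negative if $\xi\ge2\nu_{j+1}$ and positive if $\xi\le\nu_{j+1}/2$. There are thus two cases.

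*Case 1: $P^t=P_j$ and $\xi>\nu_{j+1}/2$.* The next iterate is again of type $j$. The first three conditions follow from Lemma 4. For the last, if $1\le i\le j$, then $w_i\ge\tau$, $\alpha\le1$ and $Bw_i^*=(1+\gamma+O(\omega^2))\tau>\tau$. Hence
$$w_i^+\ge(1-h)\tau+hBw_i^*>\tau.$$
Since $\xi+\sigma$ decays geometrically, this case cannot continue forever.

*Case 2: $P^t=P_{j+1}$ and $\xi<2\nu_{j+1}$.* Set $t_{j+1}=t$. Lemma 5 and (20) give, relative to $P_{j+1}$,
$$\xi'\ge\nu_{j+1}/4+10\tau^2\ge2\nu_{j+2},\qquad \xi'+\sigma'\le C(\nu_{j+1}+\tau^2),\qquad \|R'\|\ge c\tau. \tag{21}$$
For small $\tau$, the second bound is below $\omega^2$. Also $D'\le D$ and $\xi'\ge\xi$. If $j+1<N$, the same iterate is therefore of type $j+1$ and falls under Case 1.

This constructs the times $t_j$. We have $t_1>0$ because $\xi^0\ge\tau\ge2\nu_1$.

*Proof of (a).* For $t<t_1$ we have $\xi>\nu_1/2=\tau/40$, and Lemma 4(d) gives $\|G^t\|\ge c\tau$.

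Now let $j\ge1$ and $t_j\le t<t_{j+1}$. By Lemma 4(a), (11) and (21),
$$\nu_{j+1}/2<\xi\le CM\nu_{j+1}e^{-h(t-t_j)/2}.$$
Thus $e^{h(t-t_j)/2}\le CM$, and
$$\|G^t\|\ge c\|R^t\|\ge c\tau e^{-2h(t-t_j)}\ge c\tau M^{-4}. \tag{22}$$

*Proof of (b).* For small $\tau$ and $j\ge N/4$, we have $\nu_{j+1}=\nu$. Between $t_j$ and $t_{j+1}$, the value of $\xi$ relative to $P_j$ falls from at least $10\tau^2$ to below $2\nu$. By Lemma 4(a), this takes at least $\log(5M)/(2h)$ steps. During the first $\lceil1/(2h)\rceil$ of them, $\|G^t\|\ge c\tau$ by (22). Lemma 1(b) gives the decrease in $F$. ∎

### 5.7 Proof of Lemma 7

The pair $(y,n)$ follows (5) in $\mathbb R^2$, with $w^*=(1,0)$ and the second coordinate always pruned. Lemma 1(a) gives $1/5\le r\le1$ and $\alpha\le1$. Hence $y^t>0$ for $t\ge1$, $x^t\ge0$, and
$$n^+\ge(1-h-h\gamma)n\ge e^{-2h}n>0.$$
By (14), $\cot\theta^+\ge\cot\theta+hB/n^+$. Thus $\theta$ strictly decreases and $n^+\le\sin\theta$. Since $B\ge1/2$,
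$$1+\cot\theta^+\ge(1+h/3)(1+\cot\theta).$$
It follows that $\sin\theta^t\le\sqrt2(1+h/3)^{-t}$ and $\sum_th\sin\theta^t\le5$.

Put $U=(1-r)/n$. By (6), $1-r^+\le(1-h-h\kappa)(1-r)+2h\sin^2\theta$. Using $n^+\ge\frac1{10}\sin\theta$ and $\kappa-\gamma>1/15$, we obtain
$$U^+\le(1-h/15)U+20h\sin\theta.$$
As $U^0=0$, both $\sup_tU^t$ and $\sum_thU^t$ are bounded by absolute constants.

Now put $Z=y-(1+\gamma)x$. Equation (14) gives the exact identity
$$\frac{Z^+}{n^+}=\frac Zn+h\gamma\,\frac{\theta/\pi-(1-y)}{n^+}.$$
Here $\theta/n^+\ge1$. Also $1-y=(1-r)+r(1-\cos\theta)\le n(U+\sin\theta)$ and $n^+\ge n/2$. Summing gives
$$Z^t/n^t\ge\gamma(ht/\pi-C_0) \tag{23}$$
for an absolute constant $C_0\ge1$. Since $y^2+n^2\le1$, we have $1-y\ge n^2/2$. Therefore
$$1-(1+\gamma)x^t=1-y^t+Z^t\ge n^t\big(n^t/2+\gamma(ht/\pi-C_0)\big).$$
This is positive when $ht\ge\pi C_0$. At earlier times $n^t\ge e^{-2\pi C_0}$, so it is positive if $\gamma\le\gamma_0:=e^{-2\pi C_0}/(4C_0)$. This proves (a).

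As $t\to\infty$, we have $n\to0$ and $1-r=Un\to0$. Thus $y,\alpha,B\to1$, and $x\to\zeta_0$ by (14). So $\xi,\sigma\to0$. Moreover, $\sigma$ and $\rho$ are $O(n)$, whereas $\xi=Z/((1+\gamma)y)$ satisfies $\xi/n\to\infty$ by (23). This proves (b). ∎

### 5.8 Proof of Theorem 1

Take $m=\omega^2$, $\tau^2=5m^2/d$ and $\lambda=\beta\tau^2/2$. Then $\lambda/\beta<1/d$, and $\tau$ is as small as required once $d\ge d_0(\gamma)$. Use the ground truth (12).

Let $w^0$ be the unit vector with $R=0$ and $\zeta=\zeta_m-\omega^2/2$ relative to $P_0$. Then
$$\xi=\omega^2/2,\qquad \sigma=D=0,\qquad \rho=1-r_m=O(\omega^4),\qquad \theta=O(\omega^2).$$
So (10) and (13) hold, and Lemma 6 applies.

Since $N$ is of order $d$, Lemma 6(b) gives $t_{\lceil N/2\rceil}\ge c\,d\log(5M)/h$. For $t\le t_{\lceil N/2\rceil}$, Lemma 6(a) gives (i). For the same $t$, summing Lemma 6(b) over $\lceil N/2\rceil\le j<N$ gives $F^t-\lim_sF^s\ge cN\tau^2\ge c'$, which is (ii). ∎

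### 5.9 Proof of Theorem 2

Since $r^0=1$, comparison with $u=0$ gives $F^0\le1+\gamma/2\le9/8$. Each step before $T_\epsilon$ lowers $F\ge0$ by more than $hk^2\epsilon^2/2$. This proves the first bound.

For the second, constants may depend on $k$ and $\beta$. Put $K=\lceil1/\eta\rceil$, so that $(1-2\eta)^K\ge e^{-4}$. Lemma 1(b) has two consequences:

- If $t<T_\epsilon$, the next $K$ steps lower $F$ by at least $c\epsilon^2$. Hence $F^t\ge c\epsilon^2$.
- If $P^{t+1}\ne P^t$, then steps $t+1,\dots,t+K$ lower $F$ by at least $c\tau^2$.

*Reducing $F$ to $d\tau^2$.* Let $t\ge t'$, as in Lemma 2, and put $g=(1+\kappa)(r-1)+1-\psi$. Then $\|k\nabla f\|^2=g^2+B^2\sin^2\theta$. By (1) and $\theta\le0.4$,
$$kf\le g^2+(1-\psi)^2+(1-\psi)\le g^2+2\sin^2\theta\le3\|k\nabla f\|^2.$$
Also $F-kf\le\gamma d\tau^2/2$ and $\|G-k\nabla f\|^2\le\gamma^2d\tau^2$. Together these give
$$F\le6\|G\|^2+d\tau^2/2.$$
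While $F^t>d\tau^2$, we therefore have $F^{t+1}\le(1-h/24)F^t$. By some time $t''\ge t'$ of order at most $\eta^{-1}\log(1/\epsilon)$, either $T_\epsilon$ has been reached or $F^{t''}\le d\tau^2$.

*Steps near support changes.* Scan the steps $t''\le t<T_\epsilon-1$ in order. Whenever step $t$ changes the pruned set, group steps $t,\dots,t+K$ into a window and resume after it. The windows are disjoint and each lowers $F$ by at least $c\tau^2$, so there are at most $Cd$ of them. With the first bound, they account for $O(\eta^{-1}\min(d,\epsilon^{-2}))$ steps before $T_\epsilon$.

*The remaining steps.* These form runs on which the pruned set is constant. Adding empty runs if necessary, write their lengths as $s_1,\dots,s_J$, with $d\le J\le Cd$. Each nonempty run ends at an iterate with $\|G\|>k\epsilon$. Applying Lemma 2 backwards, a run of length $s$ lowers $F$ by at least
$$\frac h2k^2\epsilon^2\sum_{i=1}^se^{2hi/3}\ge\frac34k^2\epsilon^2\big(e^{2hs/3}-1\big).$$
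The total decrease is at most $9/8$, so $\sum_j(e^{2hs_j/3}-1)\le\epsilon^{-2}$. By Jensen's inequality,
$$\sum_js_j\le\frac{3J}{2h}\log\Big(1+\frac1{J\epsilon^2}\Big).$$

Finally, $d\log(1+1/(d\epsilon^2))$ is at least $\log(1+\epsilon^{-2})$ and at least $(\log2)\min(d,\epsilon^{-2})$. All three contributions are thus within the stated bound. ∎

### 5.10 Proof of Theorem 3

Use the ground truth (12) with $M=1$ and $d=\lceil\tau^{-3}\rceil$. Then $\lambda/\beta=\tau^2/2<1/\sqrt d$. The spherical cap bound $\Pr(|w_i^0|>s)\le2e^{-ds^2/2}$ gives
$$\Pr\big(\|w^0\|_\infty>\tau^{5/4}\big)\le2d\exp(-\tau^{-1/2}/2). \tag{24}$$
Consider any unit $w^0$ with $\|w^0\|_\infty\le\tau^{5/4}$. All its coordinates are pruned.

Let $t_*$ be the time in Lemma 7. It does not depend on $m$ or $\tau$. We claim that, as $m,\tau\to0$, uniformly in $w^0$, we have $P^t=P_0$ for $1\le t\le t_*$ and
$$w^t=\tilde y^t\,w^*_{\{0\}}+\tilde x^t\,w^*_{P_0}+\tilde n^t\,w^0_{P_0},\qquad (\tilde y^t,\tilde n^t,\tilde x^t)\to(y^t,n^t,x^t) \tag{25}$$
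for $0\le t\le t_*$.

Formula (25) holds at $t=0$. Suppose the claim holds at time $t$. Since $\|w^*_{P_0}\|\le m$ and $\|w^0_{P_0}\|\to1$, the values of $r,\theta,\alpha,B$ converge to those in (14). The coefficients obey the recursions in (14) with these values, apart from a term $-h\gamma\tilde y^0\to0$ in the first step. So (25) holds at time $t+1$.

At that time, coordinate $0$ is not pruned because $y^{t+1}>0$. If $w_i^*=0$, then $w_i^{t+1}=O(\tau^{5/4})$. For every other $i\in P_0$,
$$w_i^{t+1}/w_i^*=\tilde x^{t+1}+O(\tau^{1/4}),\qquad \tau/w_i^*\ge\zeta_0-o(1).$$
As $0\le x^{t+1}<\zeta_0$, all coordinates of $P_0$ remain pruned. This proves the claim.

At time $t_*$, the values of $\xi,\sigma,\rho$ relative to $P_0$ converge to those of Lemma 7(b). We can therefore fix $m$ so small that, for all small $\tau$, we have $w^{t_*}\in\mathcal C(P_0)$ and $\xi^{t_*}\ge c$. We can also ensure $\|G^t\|\ge c$ for $t<t_*$, because the limiting angle changes at each of these finitely many steps and $r\ge1/5$.

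Moreover $D^{t_*}=O(\tau^{1/4})$, while $\nu^{1/10}=\tau^{1/5}$. So (13) holds at time $t_*$ for small $\tau$. Lemma 6 now gives $\|G^t\|\ge c\tau$ for all $t\le c/\tau^2$. Take $\tau=2k\epsilon/c$ and apply (24). ∎

### 5.11 Proof of the Corollaries

The upper bounds in Corollary 1 are Theorem 2. For the lower bounds, let $c$ be the constant of Theorem 1, and apply that theorem with
$$d'=\min\Big(d,\Big\lfloor\frac{c^2}{4k^2\epsilon^2}\Big\rfloor\Big),\qquad M^4=\frac c{2k\epsilon\sqrt{d'}}\ge1.$$
For small $\epsilon_0$ we have $d'\ge d_0$, and we obtain $T_\epsilon\ge c(k/\eta)d'\log(5M)$. If $d'=d$, then $\log(5M)\ge c'\log(1+1/(d\epsilon^2))$. Otherwise $d'$ is of order $(k\epsilon)^{-2}$, while $d\log(1+1/(d\epsilon^2))\le\epsilon^{-2}$. The second case also gives the estimate for the supremum over $d$.

For Corollary 2, suppose the bound fails along a sequence $a\to0$. Let $\phi_a$ denote the transformed-$\ell_1$ penalty. Then $\phi_a\to\|\cdot\|_0$ pointwise, and $\liminf\phi_a(u_a)\ge\|u\|_0$ whenever $u_a\to u$.

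If $w_a\to w$, the minimizers of $\lambda\phi_a(u)+\frac\beta2\|u-w_a\|^2$ are bounded. By the two facts above, each of their limit points minimizes $\lambda\|u\|_0+\frac\beta2\|u-w\|^2$. Pass to subsequences successively over the finite range of $t$. By Lemma 1(a) and the continuity of $\nabla f$ away from $0$, the iterates and gradients converge to those of an $\ell_0$ run with some choice of ties. That run violates Theorem 1(i), a contradiction. ∎

## 6 Conclusion

For $\eta\le1/4$ and $k\beta\le1/4$, the $O(1/\epsilon^2)$ rate of Dinh and Xin is optimal for the $\ell_0$ RVSM on the Gaussian no-overlap network. For unit initial weights under their angle condition, large $d$ and small $\epsilon$, the exact order is $\eta^{-1}d\log(1+1/(d\epsilon^2))$. The slow phase takes place close to the ground truth and is caused by repeated changes of support.

Our random initialization result needs a much smaller coupling, and our transformed-$\ell_1$ result needs a shape parameter that depends on the instance. We have not determined how far either restriction can be relaxed, or how long the cascades last for a randomly drawn ground truth.
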